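\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\R}{\mathbb{R}}

\title{When a Flat Pickands Plot Implies a Generalized Pareto Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pickands estimators, including those based on the conditional value-at-risk (CVaR), are smoothed so that their plot against the number of top order statistics becomes flat. We determine what this flatness says about the distribution. Fix a weight measure that has one sign near the right end of its support, and a nonempty closed set of levels, below $1$ in the CVaR case. Asymptotic flatness at these levels, along all intermediate sequences, forces a generalized Pareto approximation of the tail if and only if the set excludes zero and the Mellin transform of the measure has no nonzero imaginary root. No assumption is made on the distribution. Two spacing ratios with incommensurable logarithms remove the exception at zero. In particular, Mason's converse to consistency holds for the beta-smoothed estimators at every nonzero index (below $1$ for CVaR), and fails for all mixtures of the original Pickands estimator. For the CVaR-based estimator with beta parameters $\alpha,\beta>1$ we also prove a bound for arbitrary data. Suppose that the plot stays within $\delta$ of a nonzero level below $1$, over a range of ranks whose position and length are polynomially large in $1/\delta$. Then the normalized order statistics in the middle of that range are within $C\delta^{1/(\beta+1)}$ of a generalized Pareto quantile function. The exponent is sharp.
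\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,\dots,X_n$ be independent observations from a distribution function (d.f.) $F$, and put $Q(s)=F^{-1}(1-s)$. Write $h_\gamma(t)=(t^{-\gamma}-1)/\gamma$, with $h_0(t)=-\log t$. Then $F$ is in the domain of attraction of the extreme value distribution with index $\gamma$, written $F\in\mathscr{D}(G_\gamma)$, exactly when there is a positive function $a$ with
\begin{equation}\label{eq:doa}
\lim_{s\downarrow0}\frac{Q(st)-Q(s)}{a(s)}=h_\gamma(t),\qquad t>0;
\end{equation}
see Theorem 1.1.6 of de Haan and Ferreira (2006). The limit is the upper quantile function of a generalized Pareto distribution (GPD).

The estimator of Pickands (1975) is location and scale invariant and is consistent under \eqref{eq:doa}, but it varies erratically with the number $m$ of top order statistics. Drees (1995) mixed it over $m$, and Yun (2002) changed its ranks. Segers (2005) embedded these variants in a family of weighted sums of log-spacings. Li and Polak (2024) carried that family over to CVaR order statistics and proposed a beta weight measure. Their main practical aim is an estimate that barely changes with $m$.

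This theory runs from \eqref{eq:doa} to the behavior of the estimator. Practice runs the other way: a plateau in the plot of the estimate against $m$ is read as evidence that a GPD fits. For a smoothed estimator that inference needs justification. The averaging that flattens the plot may also hide departures from the GPD, and signed weights may let large departures cancel.

The closest earlier result is the theorem of Mason (1982) that consistency of the Hill estimator for a positive index implies regular variation of the tail. Segers (2002) proved Tauberian theorems for the bias of that estimator. Lo (2012) characterized the domains of attraction through a vector of statistics, and Ghosh and Resnick (2011) studied what a linear mean excess plot implies. Converses for quotients of order statistics of fixed rank are due to Smid and Stam (1975); see also Kevei and Mason (2014) and Ipsen, Maller and Resnick (2019). Pickands-type estimators under log-periodic, max-semistable tails were studied by Canto e Castro and Dias (2011), and our counterexamples are of this familiar kind. We know of no converse theorem for the families of Segers or of Li and Polak.

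We prove such a theorem for both families. For weight measures with one sign near the right end of their support, it gives a necessary and sufficient condition for a plateau to imply a GPD approximation. The hypothesis is flatness of the plot, so the estimator need not converge and the index may drift. The proof ends with the Tauberian theorem of Wiener (1932), which needs an a priori growth bound. With signed weights, the size of the estimator does not directly give that bound. We obtain it from the sampling noise: if the quantile function violated the bound, resampling one gamma variable would move the estimator by a large amount. We then quantify the converse for the beta-smoothed CVaR-based estimator at nonzero levels below $1$. That argument follows the classical method for one-sided Tauberian remainders (Ganelius, 1971) and rests on a monotonicity property of CVaR spacings.

Section \ref{sec:def} defines the estimators and their plateaus. Sections \ref{sec:large} and \ref{sec:finite} state the large sample and finite sample results. Section \ref{sec:measure} applies them to the choice of the weight measure, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

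\section{Smoothed Pickands Estimators and Their Plots}\label{sec:def}
From now on $X_1\ge\dots\ge X_n$ denote the descending order statistics, and $Y_j=j^{-1}\sum_{i\le j}X_i$ the CVaR order statistics. Put $Z_j=X_j$ in the \emph{VaR case} and $Z_j=Y_j$ in the \emph{CVaR case}. Let $\Lambda$ be the set of finite signed Borel measures on $(0,1]$ with
\[
\lambda((0,1])=0,\qquad \int\log(1/t)\,|\lambda|(dt)<\infty,\qquad \int\log(1/t)\,\lambda(dt)=1,
\]
and write $\lambda(t)=\lambda((0,t])$. The main example is the beta measure of Li and Polak (2024),
\begin{equation}\label{eq:beta}
\lambda_{\alpha,\beta}(t)=\frac{t^{\alpha-1}(1-t)^{\beta-1}}{\operatorname{Beta}(\alpha-1,\beta)},\qquad \alpha,\beta>1.
\end{equation}

\begin{definition}
For $0<c<1$, $\lambda\in\Lambda$ and $1\le m<n$, let $k_j=\lfloor cj\rfloor+1$ and
\[
\hg_{n,m}=\sum_{j=1}^m w_jL_j,\qquad L_j=\log(Z_{k_j}-Z_{j+1}),\qquad w_j=\lambda\Big(\frac jm\Big)-\lambda\Big(\frac{j-1}m\Big).
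\]
\end{definition}
The VaR case is the estimator of Segers (2005). The CVaR case is that of Li and Polak (2024), with ranks shifted by one as in their proofs, so that $Y_0$ is not needed. If a spacing with nonzero weight vanishes, the estimator is undefined and any bound on it counts as false. This has probability zero when $F$ is continuous.

A sequence $m=m(n)$ is \emph{intermediate} if $m\to\infty$ and $m/n\to0$. A set $\cC\subset\R$ is \emph{admissible} if it is nonempty and closed in $\R$ and, in the CVaR case, is contained in $(-\infty,1)$.

\begin{definition}
The plot is \emph{flat} if $\hg_{n,\lfloor xm\rfloor}-\hg_{n,m}\xrightarrow{p}0$ for every $x>0$ and every intermediate sequence $m$. It has a \emph{plateau in $\cC$} if, in addition, $\operatorname{dist}(\hg_{n,m},\cC)\xrightarrow{p}0$ for every intermediate sequence.
\end{definition}
Thus a plateau in $\R$ means flatness, and a plateau in $\{\gamma\}$ means consistency for $\gamma$ along all intermediate sequences. We use two conditions on $\lambda$.

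\begin{condition}\label{c:sign}
Let $t_*$ be the largest point in the support of $\lambda$. For some $0<t_0<t_*$, the restriction of $\lambda$ to $(t_0,t_*]$ is a nonnegative measure or a nonpositive measure.
\end{condition}
\begin{condition}\label{c:wiener}
$\hl(\omega):=\int t^{i\omega}\lambda(dt)\ne0$ for every real $\omega\ne0$.
\end{condition}
Condition \ref{c:sign} is mild. It holds for finitely supported measures, and for measures with a density that changes sign finitely often.

\section{Large Sample Properties}\label{sec:large}
\subsection{Weak Consistency under a Penultimate Approximation}
A flat plot may drift slowly. The matching notion for $F$ is therefore a GPD approximation whose index depends on the threshold. Such approximations are called penultimate; see Gomes and de Haan (1999).

\begin{definition}
For a nonempty closed $\cC\subset\R$, write $F\in\sP(\cC)$ if there are a positive function $a(s)$ and a bounded function $\gamma(s)\in\cC$ such that
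\begin{equation}\label{eq:pen}
\lim_{s\downarrow0}\Big\{\frac{Q(st)-Q(s)}{a(s)}-h_{\gamma(s)}(t)\Big\}=0,\qquad t>0.
\end{equation}
\end{definition}
By \eqref{eq:doa}, $\sP(\{\gamma\})=\mathscr{D}(G_\gamma)$. The next theorem extends the consistency theorems of Segers and of Li and Polak to a drifting index.

\begin{theorem}\label{t:direct}
Let $\lambda\in\Lambda$, let $\cC$ be admissible and let $F\in\sP(\cC)$. Then $\hg_{n,\lfloor xm\rfloor}-\gamma(m/n)\xrightarrow{p}0$ for every $x>0$ and every intermediate $m$. In particular, the plot has a plateau in $\cC$.
\end{theorem}

\subsection{The Converse}
The main result says exactly when this implication can be reversed. It holds in both the VaR and the CVaR case.

\begin{theorem}\label{t:main}
Let $0<c<1$, let $\lambda\in\Lambda$ satisfy Condition \ref{c:sign}, and let $\cC$ be admissible. The following are equivalent.
\begin{enumerate}
\item[(i)] Every d.f. $F$ for which the plot has a plateau in $\cC$ belongs to $\sP(\cC)$.
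\item[(ii)] $0\notin\cC$ and Condition \ref{c:wiener} holds.
\end{enumerate}
If (ii) fails, there are $\gamma\in\cC$ and a continuous $F\notin\sP(\R)$ such that $\hg_{n,m}\xrightarrow{p}\gamma$ for every intermediate sequence.
\end{theorem}

The level zero is exceptional because adding a function of period $\log c$ in $\log s$ to $Q$ does not change $Q(cs)-Q(s)$. Such a function is comparable to the spacings only when $\gamma=0$. A second value of $c$ removes the exception.

\begin{theorem}\label{t:two}
Let $\lambda\in\Lambda$ satisfy Conditions \ref{c:sign} and \ref{c:wiener}, and let $\cC$ be admissible. Let $c_1,c_2\in(0,1)$, with $\log c_1/\log c_2$ irrational. Then $F\in\sP(\cC)$ if and only if the plots for $c_1$ and $c_2$ both have a plateau in $\cC$.
\end{theorem}
In the VaR case one may take $\cC=\R$. The two plots are then flat if and only if \eqref{eq:pen} holds with some bounded index function. In the CVaR case the level $1$ has to be excluded: the estimator tends to $1$ whenever $Q$ is absolutely continuous with $-Q'(s)\asymp s^{-3}$ (see the end of Appendix \ref{app:B}).

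\begin{corollary}\label{cor}
Let $\lambda\in\Lambda$ satisfy Conditions \ref{c:sign} and \ref{c:wiener}, and let $F$ be any d.f.
\begin{enumerate}
\item[(i)] Let $\gamma\ne0$, with $\gamma<1$ in the CVaR case. Then $\hg_{n,m}\xrightarrow{p}\gamma$ for every intermediate sequence if and only if $F\in\mathscr{D}(G_\gamma)$.
\item[(ii)] In the VaR case, let $c_1,c_2$ be as in Theorem \ref{t:two}. Then $F$ is in some domain of attraction if and only if, for both values of $c$, $\hg_{n,m}-\hg_{n,m'}\xrightarrow{p}0$ for all intermediate sequences $m,m'$.
\end{enumerate}
\end{corollary}
Part (i) is the analogue of Mason's theorem. Part (ii) says that complete insensitivity to the choice of $m$ is equivalent to the extreme value condition itself.

\section{Finite Sample Properties}\label{sec:finite}
For the beta-smoothed CVaR-based estimator, the converse holds for individual data sets and needs no probability model. We measure the fit of a GPD near rank $m$ by
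\[
\mathcal{R}_m(\gamma)=\inf_{a>0}\ \sup_{1/2\le t\le2}\Big|\frac{X_{\lceil tm\rceil}-X_m}{a}-h_\gamma(t)\Big|.
\]

\begin{theorem}\label{t:finite}
Consider the CVaR case with $\lambda=\lambda_{\alpha,\beta}$, $\alpha,\beta>1$, and let $\cC\subset(-\infty,1)\setminus\{0\}$ be compact. There are positive constants $C,p,\delta_0$, depending only on $c,\alpha,\beta,\cC$, such that the following hold for $\gamma\in\cC$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] Let $N=\delta^{-p}$, $m\ge N^2$ and $n>Nm$. If real numbers $X_1\ge\dots\ge X_n$ satisfy
\begin{equation}\label{eq:flat}
|\hg_{n,k}-\gamma|\le\delta\qquad\text{for all integers }k\in[m/N,Nm],
\end{equation}
then $\mathcal{R}_m(\gamma)\le C\delta^{1/(\beta+1)}$.
\item[(ii)] For every $N\ge2$ and all sufficiently large $m$, there are data satisfying \eqref{eq:flat} with $\mathcal{R}_m(\gamma)\ge C^{-1}\delta^{1/(\beta+1)}$.
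\end{enumerate}
\end{theorem}
The constants are uniform in $\gamma$, so the level may be read off the plot. Part (ii) shows that a longer plateau cannot improve the exponent.

\section{The Measure Selection}\label{sec:measure}
Condition \ref{c:wiener} is usually easy to check from the identity
\begin{equation}\label{eq:mellin}
\hl(\omega)=-i\omega\int_0^1t^{i\omega}\lambda(t)\frac{dt}{t}.
\end{equation}

\emph{Pickands-type measures.} Write $\epsilon_v$ for the unit mass at $v$. The estimators of Pickands and Yun use $\lambda=(\epsilon_v-\epsilon_1)/\log(1/v)$, up to rounding of ranks. Here $\hl$ vanishes at $2\pi/\log v$. Mixing over $m$, as in Drees (1995), multiplies $\hl$ by another transform and keeps this zero. The counterexample in Theorem \ref{t:main} does not use Condition \ref{c:sign}, so the converse fails for all these estimators. In contrast, take the average of two such measures with $\log v_1/\log v_2$ irrational. Then $\operatorname{Re}\hl(\omega)<0$ for $\omega\ne0$, and both conditions hold.

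\emph{Beta measures.} For \eqref{eq:beta},
\begin{equation}\label{eq:betahat}
\hl(\omega)=-i\omega\,\frac{\operatorname{Beta}(\alpha-1+i\omega,\beta)}{\operatorname{Beta}(\alpha-1,\beta)}.
\end{equation}
The gamma function has no zeros, so both conditions hold. Theorem \ref{t:finite} shows what the smoothing costs: the larger $\beta$ is, the lower the order of GPD accuracy that a given flatness guarantees.

\emph{Bias cancellation.} For a second-order parameter $\rho<0$, the asymptotic bias in Li and Polak (2024) is a multiple of $\int t^{-\rho}\lambda(dt)$. Consider $\lambda=\theta\lambda_{\alpha,\beta}+(1-\theta)\lambda_{\alpha+1,\beta}$ with real $\theta$. The integral $\int_0^1t^{z-1}\lambda(t)\,dt$ is a ratio of gamma functions times an affine function of $z$ with real coefficients. One can choose $\theta$ so that its only zero is $z=-\rho$. This signed kernel has no asymptotic bias at $\rho$ and satisfies both conditions.

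\section{Conclusion}\label{sec:conc}
Under a mild sign condition, the zeros of $\hl$ decide whether a plateau of a smoothed Pickands plot implies a GPD approximation. The level zero needs a second spacing ratio, and the CVaR-based plot must lie below $1$. The beta measure passes this test and mixtures of the original estimator do not. All our results concern a measure that is fixed along the plot. They do not cover the adaptive procedures of Li and Polak (2024), in which $(\alpha,\beta)$ changes with $m$ and with the data.

\appendix
\section{Proof of Theorem \ref{t:direct}}\label{app:A}
Let $S_j=\xi_1+\dots+\xi_j$, with independent standard exponential $\xi_i$. If $m=o(n)$, the variational distance between the laws of $(X_j)_{j\le m}$ and $(Q(S_j/n))_{j\le m}$ tends to zero (Reiss, 1989, Section 5.4); here $Q$ is extended monotonically beyond $1$. In Appendices \ref{app:A} and \ref{app:B} we may therefore take
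\[
X_j=Q(S_j/n),
\]
with the same sequence $(S_j)$ for all $n$. Put $\Delta(s,t)=Q(s)-Q(t)$ for $s\le t$. Let $\bar k_j=k_j$ in the VaR case and $\bar k_j=1$ in the CVaR case. Constants $C$ may change from line to line.

The sums $E_j=\sum_{i\le j}(X_i-X_{j+1})=\sum_{i\le j}i(X_i-X_{i+1})$ are nondecreasing in $j$, and $Y_j-Y_{j+1}=E_j/(j(j+1))$. Hence
\begin{equation}\label{eq:A}
Y_{k_j}-Y_{j+1}=\sum_{l=k_j}^j\frac{E_l}{l(l+1)}=b_jA_j,\qquad b_j=\frac1{k_j}-\frac1{j+1}\asymp\frac1j.
\end{equation}
Here $A_j$ is a weighted average of $E_{k_j},\dots,E_j$. Both ends of this range are nondecreasing in $j$, so $A_j$ is nondecreasing.

\begin{lemma}\label{l:limit}
For each $n$ let $(Z_j)$ be a deterministic nonincreasing sequence, and let $m\to\infty$. Suppose there is $C$ such that, for every $R$ and all large $n$,
\begin{equation}\label{eq:P}
|L_i-L_j|\le C(1+|\log(i/j)|),\qquad 1\le i,j\le Rm.
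\end{equation}
Then every subsequence has a further subsequence along which $(Z_{\lceil tm\rceil}-Z_m)e^{-L_m}$ converges to a finite nonincreasing function $H(t)$ at its continuity points. The function $\ell(t)=\log\{H(ct)-H(t)\}$ satisfies $|\ell(t)-\ell(u)|\le C(1+|\log(t/u)|)$ off a countable set. Along that subsequence, if $m'/m\to x$, then
\[
\hg_{n,m'}\to\int\ell(xt)\,\lambda(dt)
\]
for all $x>0$ off a countable set, and for all $x>0$ if $H$ is continuous.
\end{lemma}
\begin{proof}
The ranks between $m$ and $\lceil tm\rceil$ are covered by a bounded number of windows $[k_j,j+1]$ with $j\asymp m$. So the normalized functions are bounded at each $t$, and Helly's theorem applies. If $xt$ and $cxt$ are continuity points of $H$, then $L_{\lceil tm'\rceil}-L_m\to\ell(xt)$. This gives the bound on $\ell$. The convergence holds for $|\lambda|$-almost all $t$ unless $xt$ or $cxt$ is a jump of $H$ for some atom $t$ of $\lambda$, which excludes countably many $x$. Finally, $\hg_{n,m'}=\int(L_{\lceil tm'\rceil}-L_m)\lambda(dt)$, and the integrand is bounded by $C_x(1+\log(1/t))$.
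\end{proof}

\begin{lemma}\label{l:bounds}
Let $M>1$ and $d(s)=\Delta(s,Ms)$. Suppose that for every $B>1$ and all small $s$,
\begin{equation}\label{eq:D}
d(s)>0,\qquad \Delta(s,Bs)\le C_B\,d(s).
\end{equation}
In the VaR case suppose also that for some $\kappa>0$ and all small $s$,
\begin{equation}\label{eq:Dp}
\Delta(s/(1+\kappa),s)\le C\,d(s).
\end{equation}
Then \eqref{eq:P} holds for every intermediate sequence at every realization in
\[
\Omega_M=\{S_j/j\to1,\ \text{and } S_{j+1}\ge MS_{\bar k_j}\text{ for all }j\}.
\]
\end{lemma}
\begin{proof}
Fix such a realization. Then $S_j\asymp j$, and constants may depend on the realization.

In the VaR case, \eqref{eq:D} and \eqref{eq:Dp} give $d(s')\asymp d(s)$ for $s\le s'\le(1+\kappa)s$. Iterating, $|\log d(s)-\log d(s')|\le C(1+|\log(s/s')|)$ for small $s,s'$. The ratios $S_{j+1}/S_{k_j}$ are bounded and at least $M$, so $L_j=\log d(S_{k_j}/n)+O(1)$ by \eqref{eq:D}. This proves \eqref{eq:P}.

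In the CVaR case $E_1>0$. Put $i=\max(1,\lfloor\eta j\rfloor)$, with $\eta$ so small that $S_{j+1}\ge MS_i$ for all $j$. The ratios $S_{2j+1}/S_i$ are bounded, so \eqref{eq:D} gives
\[
X_i-X_{2j+1}\le C(X_i-X_{j+1})\le CE_j/i .
\]
Therefore $E_j\le E_{2j}\le E_j+2j(X_{j+1}-X_{2j+1})\le CE_j$. By \eqref{eq:A}, $L_j=\log E_j-\log j+O(1)$, and \eqref{eq:P} follows.
\end{proof}

Call $q$ a \emph{tail limit along $s_k\downarrow0$} if $q$ is finite and nonconstant, and $(Q(s_kt)-b'_k)/a_k\to q(t)$ at its continuity points for some $a_k>0$ and $b'_k\in\R$. Two tail limits along the same sequence are affine images of each other. The same terms apply to any positive sequence tending to zero.

\begin{lemma}\label{l:direct}
Suppose that every sequence $s_k\to0$ has a subsequence with a continuous, strictly decreasing tail limit. In the CVaR case suppose also that for some $\theta\in(0,1)$ and all small $s$,
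\begin{equation}\label{eq:potter}
\Delta(st,s)\le Ct^{-\theta}\Delta(s,2s),\qquad 0<t\le1.
\end{equation}
Let $m$ be intermediate, and let $q$ be a tail limit along a subsequence of $m/n$. Put $\tilde q=q$ in the VaR case and $\tilde q(t)=t^{-1}\int_0^tq$ in the CVaR case. Along that subsequence, almost surely,
\[
\hg_{n,\lfloor xm\rfloor}\to\int\log\{\tilde q(cxt)-\tilde q(xt)\}\,\lambda(dt),\qquad x>0.
\]
\end{lemma}
\begin{proof}
The subsequence property gives \eqref{eq:D} and \eqref{eq:Dp} for every $M>1$. Almost every realization lies in $\Omega_M$ for some $M>1$, so \eqref{eq:P} holds. Since $S_j/j\to1$, the normalized $X_{\lceil tm\rceil}$ converge to $q(t)$. In the CVaR case, \eqref{eq:potter} and $S_j\asymp j$ bound them in absolute value by $Ct^{-\theta}$ on bounded intervals. The normalized $Y_{\lceil tm\rceil}$ then converge to $\tilde q(t)$. Apply Lemma \ref{l:limit}. The normalizing constant drops out because $\lambda$ has total mass zero.
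\end{proof}

\begin{proof}[Proof of Theorem \ref{t:direct}]
The function $\gamma(s)$ is bounded, so every sequence $s_k\to0$ has a subsequence along which $\gamma(s_k)\to\gamma\in\cC$ and $h_\gamma$ is a tail limit. In the CVaR case choose $\theta\in(0,1)$ above $\sup\cC$. Then $\Delta(s/2,s)\le2^\theta\Delta(s,2s)$ for small $s$, which gives \eqref{eq:potter}. If $q=h_\gamma$, then $\tilde q(ct)-\tilde q(t)$ is a positive multiple of $t^{-\gamma}$, and the limit in Lemma \ref{l:direct} is $\gamma$. A subsequence argument finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{t:main} and \ref{t:two} and Corollary \ref{cor}}\label{app:B}
The first lemma extracts the Tauberian condition from the sampling noise.

\begin{lemma}\label{l:noise}
Under Condition \ref{c:sign}, if the plot is flat, then \eqref{eq:D} holds for some $M>1$. In the VaR case one can take $M<1/c$, and \eqref{eq:Dp} holds as well.
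\end{lemma}
\begin{proof}
Increase $t_0$ so that $t_0>ct_*$. Put $x_0=ct_0/2$ and $J=\lceil t_*m\rceil$. For large $m$,
\[
w_J\ne0,\qquad w_j=0\ \ (j>J),\qquad w_jw_J\ge0\ \ (j\ge t_0m+1).
\]
Sums below run over the indices with $w_j\ne0$. Let $\mathcal{A}_{n,m}$ be the event $|\hg_{n,m}-\hg_{n,\lfloor x_0m\rfloor}|\le1$. Then
\[
\lim_{m\to\infty}\liminf_{n\to\infty}P(\mathcal{A}_{n,m})=1,
\]
since otherwise a diagonal choice would give an intermediate sequence contradicting flatness.

\emph{Resampling.} Let $x_0m+1\le p<p'$, where $p$ and $p'-p$ are of order $m$. The gamma variable $T=S_{p'}-S_p$ is independent of the $\sigma$-field $\mathcal{G}$ generated by the $\xi_i$ with $i\notin(p,p']$ and the $\xi_i/T$ with $i\in(p,p']$. Keep those variables fixed and replace $T$ by $T^-$ or $T^+$. These are drawn independently of $\mathcal G$ from the law of $T$, conditioned on $T\le p'-p-\sqrt m$ and on $T\ge p'-p+2\sqrt m$, respectively. We obtain sequences $S^-\le S^+$ that agree up to index $p$.

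By the central limit theorem, both conditioning events have probability bounded away from zero. Events of probability tending to one for $S$ therefore have probability tending to one for $S^\pm$. Let $\mathcal{B}_m\in\mathcal{G}$ be a subset of $\{|S_p-p|\le\sqrt m\}$ with probability bounded away from zero. For each sufficiently large fixed $m$ and all large $n$, some realization in $\mathcal{B}_m$ has both $S^-$ and $S^+$ in $\mathcal{A}_{n,m}$. The two sequences give the same value of $\hg_{n,\lfloor x_0m\rfloor}$, so
\begin{equation}\label{eq:pair}
\Big|\sum_jw_j(L_j^+-L_j^-)\Big|\le2,\qquad S^-_{p'}\le p',\qquad S^+_{p'}\ge p'+\sqrt m.
\end{equation}
Constants in the rest of the proof may depend on $m$, but not on $n$.

\emph{Moving the lower end of a spacing.} Take $p=\lceil t_0m\rceil+1$ and $p'=J+1$. For large $m$, $\bar k_j\le p$ for all $j\le J$. Let $u=cJ+\sqrt m$ in the VaR case and $u=1$ in the CVaR case. The event
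\[
\mathcal{B}_m=\{|S_p-p|\le\sqrt m,\ S_{\bar k_J}\ge u\}
\]
has probability bounded away from zero, again by the central limit theorem. In the CVaR case,
\[
\frac{X_1-X_{j+1}}{j(j+1)}\le Y_{k_j}-Y_{j+1}\le X_1-X_{j+1}.
\]
In both cases we may thus replace $L_j$ in \eqref{eq:pair} by $\log(X_{\bar k_j}-X_{j+1})$, at a bounded cost. The differences then vanish for $j<p$. For $j\ge p$ they are nonnegative and their weights have one sign. So the term $j=J$ is bounded:
\[
\Delta(S_{\bar k_J}/n,S^+_{p'}/n)\le C\Delta(S_{\bar k_J}/n,S^-_{p'}/n),
\]
and the right side is positive. By monotonicity of $Q$, for all large $n$,
\[
\Delta\big(p'/n,(p'+\sqrt m)/n\big)\le C\Delta(u/n,p'/n),\qquad \Delta(u/n,p'/n)>0.
\]
Choose $M>p'/u$. In the VaR case $p'/u<1/c$, so we can take $M<1/c$. Put $\kappa_1=\sqrt m/(2p')$. Taking $n=\lceil p'/s\rceil$ gives, for all small $s$,
\[
\Delta(s,(1+\kappa_1)s)\le C\Delta(s/M,s),\qquad\Delta(s/M,s)>0.
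\]
It follows that $\Delta(s,(1+\kappa_1)t)\le(1+C)\Delta(s,t)$ for small $t\ge Ms$. Iteration proves \eqref{eq:D}.

\emph{Moving the upper end in the VaR case.} Keep this $M<1/c$ and choose a new large $m$. Take $p=\lceil ct_0m\rceil+1$, $p'=k_J$ and $\mathcal{B}_m=\{|S_p-p|\le\sqrt m\}$. By the law of large numbers we may require, in addition to \eqref{eq:pair}, that $S^+_{J+1}\le2J$ and that
\[
S^{\pm}_{j+1}/S^{\pm}_{k_j}\in[M,2/c],\qquad p\le j\le J,
\]
for all four choices of signs. For $j<p$ we have $L_j^-=L_j^+$. For $p\le j\le J$, \eqref{eq:D} gives
\[
L_j^--L_j^+=\log\frac{\Delta(S^-_{k_j}/n,S^+_{j+1}/n)}{\Delta(S^+_{k_j}/n,S^+_{j+1}/n)}+O(1).
\]
The logarithm is nonnegative. It vanishes unless $k_j>p$, and in that case $j\ge t_0m+1$, so the weights again have one sign. The term $j=J$ is therefore bounded, which yields
\[
\Delta\big(p'/n,(p'+\sqrt m)/n\big)\le C\Delta\big((p'+\sqrt m)/n,\,2J/n\big).
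\]
Take $n=\lfloor(p'+\sqrt m)/s\rfloor$ and $\kappa=\sqrt m/(2p')$. Then $\Delta(s/(1+\kappa),s)\le C\Delta(s,3s/c)$ for small $s$. Together with \eqref{eq:D}, this proves \eqref{eq:Dp}.
\end{proof}

\begin{proposition}\label{p:tail}
Assume Conditions \ref{c:sign} and \ref{c:wiener}, and suppose that the plot has a plateau in an admissible set $\cC$. Then every sequence $s_k\to0$ has a subsequence with a tail limit $q$ of one of two kinds:
\begin{enumerate}
\item[(a)] $q=h_\gamma$ with $\gamma\in\cC\setminus\{0\}$;
\item[(b)] $0\in\cC$, and $q(ct)-q(t)$ equals a positive constant almost everywhere.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $M$ from Lemma \ref{l:noise}. We first show that $P(\Omega_M)>0$. In the CVaR case this probability is $P(S_2\ge MS_1)=1/M$. In the VaR case $S_{j+1}/S_{k_j}\to1/c>M$ almost surely. So for some $j_1$ the event $\{S_{j+1}\ge MS_{k_j},\ j\ge j_1\}$ has positive probability, as does $\{S_{j+1}\ge MS_j,\ j<j_1\}$. Both events are increasing in the independent ratios $S_{j+1}/S_j$. By the inequality of Harris (1960), their intersection has positive probability.

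Choose increasing $n_k$ with $n_ks_k\to\infty$. Put $m(n_k)=\lceil n_ks_k\rceil$, and extend this to an intermediate sequence. Flatness gives convergence in measure in the pair ($x$, realization). By Fubini's theorem, there is a subsequence of $(n_k)$ along which, for almost every realization,
\[
\operatorname{dist}(\hg_{n,m},\cC)\to0,\qquad \hg_{n,\lfloor xm\rfloor}-\hg_{n,m}\to0\quad\text{for almost all }x>0.
\]
Fix such a realization in $\Omega_M$. By Lemmas \ref{l:limit} and \ref{l:bounds}, along a further subsequence we obtain $H$ and $\ell$ such that $\hg_{n,m}$ converges to some $\gamma\in\cC$ and
\begin{equation}\label{eq:conv}
\int\ell(xt)\,\lambda(dt)=\gamma\qquad\text{for almost all }x>0.
\end{equation}

Let $\ell_0$ be a mollification of $\ell$ in the variable $\log t$. The bound on $\ell$ shows that $\psi(t)=-t\ell_0'(t)$ is bounded. Equation \eqref{eq:conv} holds for $\ell_0$ at every $x$. Since $\int_0^1\lambda(t)\,dt/t=1$, integration by parts turns it into
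\[
\int_0^1\{\psi(xt)-\gamma\}\lambda(t)\frac{dt}t=0,\qquad x>0.
\]
The kernel $\lambda(t)$ is integrable for $dt/t$. Its Fourier transform in $\log t$ has no real zeros, by \eqref{eq:mellin} and Condition \ref{c:wiener}. Wiener's theorem says that the translates of such a kernel span a dense subspace of $L^1$. Hence $\psi=\gamma$. Removing the mollifier, we get
\[
H(ct)-H(t)=Bt^{-\gamma}
\]
for some $B>0$. For the right-continuous version of $H$, this holds at every $t$.

Suppose that $\gamma\ne0$. The function $H-Bh_\gamma/h_\gamma(c)$ is invariant under $t\mapsto ct$. By monotonicity, its oscillation on $[ct,t]$ is at most $2Bt^{-\gamma}$, which tends to zero at one end of $(0,\infty)$. So it is constant, and $H$ is an increasing affine image of $h_\gamma$.

In the VaR case the normalized $X_{\lceil tm\rceil}$ converge to $q=H$. In the CVaR case $jY_j=\sum_{i\le j}X_i$ is concave in $j$. Convergence of concave functions implies convergence of their derivatives, so the normalized $X_{\lceil tm\rceil}$ converge to $q=(tH)'$ wherever this derivative exists. We have $(th_\gamma)'=(1-\gamma)h_\gamma-1$ with $\gamma<1$. Also, if $H(ct)-H(t)=B$, then $q(ct)-q(t)=B$ almost everywhere. In every case $q$ has the stated form, up to normalization. Finally, $S_{\lceil tm\rceil}/(n_ks_k)\to t$, so by monotonicity $q$ is a tail limit along $s_k$.
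\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Assume (ii), and suppose that the plot has a plateau in $\cC$. By Proposition \ref{p:tail}, every sequence tending to zero has a subsequence with tail limit $h_\gamma$ for some $\gamma\in\cC$. For small $s$, let $\gamma(s)$ be a point of $\cC$ nearest to $\log_2\{\Delta(s/2,s)/\Delta(s,2s)\}$, and put $a(s)=\Delta(s/2,s)/h_{\gamma(s)}(1/2)$. Along each of these subsequences, $\gamma(s)\to\gamma$ and \eqref{eq:pen} holds. So $\gamma(s)$ is bounded near zero and $F\in\sP(\cC)$.

For the counterexamples, let $\gamma\ne0$, with $\gamma<1$ in the CVaR case. For $\omega,\eta>0$ put $f(t)=t^{-\gamma}\exp\{\eta\cos(\omega\log t)\}$ and
\begin{equation}\label{eq:W}
W(t)=\sum_{k\ge1}f(c^{-k}t)\quad(\gamma>0),\qquad W(t)=-\sum_{k\ge0}f(c^kt)\quad(\gamma<0).
\end{equation}
Then $W(ct)-W(t)=f(t)$ and $W(t)=t^{-\gamma}P(\log t)$, where $P$ has period $2\pi/\omega$. For $\eta\le1$, the $C^2$ distance from $P$ to the constant $1/(c^{-\gamma}-1)$ is $O(\eta(1+\omega^2))$.

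Set $Q=W$ in the VaR case and $Q=(tW)'$ in the CVaR case, so that $\tilde Q=W$. If $\eta(1+\omega^2)$ is small, then $-Q'(t)\asymp t^{-\gamma-1}$. Thus $Q$ defines a continuous d.f., its tail limits are affine images of the dilates $Q(y\,\cdot)$, and Lemma \ref{l:direct} applies. Every subsequential limit of the estimator has the form
\begin{equation}\label{eq:osc}
\gamma+\eta\operatorname{Re}\{y^{i\omega}\hl(\omega)\},\qquad y>0.
\end{equation}
If $\hl(\omega)=0$, the estimator is therefore consistent for $\gamma$. But $Q$ is one of its own tail limits, and it is not an affine image of any $h_{\gamma'}$, because $f$ is not a multiple of a power. Hence $F\notin\sP(\R)$. Since $\hl(-\omega)=\overline{\hl(\omega)}$, this covers every failure of Condition \ref{c:wiener} when $0\notin\cC$.

If $0\in\cC$, use $W(t)=-\log t+\eta\cos(2\pi\log t/\log c)$ with small $\eta$, and define $Q$ in the same way. Now $W(ct)-W(t)$ is constant, so Lemma \ref{l:direct} gives the limit $0$ for every $\lambda\in\Lambda$. Again $F\notin\sP(\R)$.
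\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
One direction is Theorem \ref{t:direct}. For the other, apply Proposition \ref{p:tail} with $c_1$, and then with $c_2$ on the resulting subsequence. If (a) occurs for either value, the tail limit is $h_\gamma$ with $\gamma\in\cC$. Otherwise $0\in\cC$, and the right-continuous tail limit has $q(c_it)-q(t)$ constant for $i=1,2$. For a suitable $B>0$, the function $q(t)+B\log t$ is bounded and invariant under $t\mapsto c_1t$. Its increment under $t\mapsto c_2t$ is constant, and so it is zero by boundedness. The function then has a dense group of periods and is constant. Thus $h_0$ is a tail limit. Conclude as in the proof of Theorem \ref{t:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) follows from Theorems \ref{t:direct} and \ref{t:main} with $\cC=\{\gamma\}$. In (ii), a domain of attraction gives insensitivity by Theorem \ref{t:direct}. Conversely, insensitivity gives $F\in\sP(\R)$ by Theorem \ref{t:two}. Theorem \ref{t:direct} then gives $\gamma(m/n)-\gamma(m'/n)\to0$ for all intermediate $m,m'$. Any two sequences $s_k,s_k'\to0$ are asymptotically equivalent to such $m/n$ and $m'/n$ along a suitable sequence $n_k$. By monotonicity \eqref{eq:pen} is locally uniform in $t$, so $\gamma(s)-\gamma(s')\to0$ when $s/s'\to1$ and $s\to0$. Therefore $\gamma(s_k)-\gamma(s_k')\to0$, and $\gamma(s)$ converges.
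\end{proof}

Finally, consider the CVaR case with $-Q'(s)\asymp s^{-3}$. Then \eqref{eq:D} holds for every $M$, so \eqref{eq:P} holds almost surely. Moreover $(E_j-E_{j-1})/n^2\asymp j(S_j^{-2}-S_{j+1}^{-2})$, which is almost surely summable. Hence $E_{\lceil tm\rceil}/E_m\to1$, and \eqref{eq:A} gives $L_{\lceil tm\rceil}-L_m\to-\log t$. The estimator tends to $1$, as stated in Section \ref{sec:large}.

\section{Proof of Theorem \ref{t:finite}}\label{app:C}
Constants here depend only on $c,\alpha,\beta,\cC$. Put
\[
\varepsilon=\delta^{1/(\beta+1)},\qquad T=\frac{\log(1/\delta)}{\min_{\cC}|\gamma|},\qquad \nu=\tfrac12\min(1,\alpha-1).
\]
Choose $p$ large and $\delta_0$ small, so that $N\ge2e^{2T}/\delta$, $N^{-\nu}\le\delta$, $\varepsilon T\le1$, and $T$ is large compared with $\log(1/c)$. Note that $\delta\le\varepsilon^2$.

\begin{proof}[Proof of part (i)]
\emph{Step 1: a positive measure.} The estimator is defined and $w_1\ne0$, so $A_1>0$. By \eqref{eq:A},
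\[
\mu=\sum_j(\log A_{j+1}-\log A_j)\,\epsilon_j
\]
is a nonnegative measure. Extend $\lambda(t)$ by zero for $t\ge1$, and let $g(x)=\int\lambda(u/x)\mu(du)$. We have
\[
\log b_{\lceil tk\rceil}=\log(1/c-1)-\log(tk)+O((tk)^{-\nu}),\qquad \int t^{-\nu}|\lambda|(dt)<\infty .
\]
Summation by parts therefore gives $\hg_{n,k}=1-g(k)+O(k^{-\nu})$. The function
\begin{equation}\label{eq:frac}
x^{\alpha+\beta-2}g(x)=\frac1{\operatorname{Beta}(\alpha-1,\beta)}\int u^{\alpha-1}(x-u)_+^{\beta-1}\mu(du)
\end{equation}
is nondecreasing, which lets us pass from integers to real arguments. Since $m/N\ge N$, \eqref{eq:flat} yields
\begin{equation}\label{eq:g}
g(x)=1-\gamma+O(\delta),\qquad \delta me^{-2T}\le x\le me^{2T}.
\end{equation}

\emph{Step 2: inversion.} Define
\[
r(\tau)=\log A_{\lceil me^\tau\rceil}-\log A_m-(1-\gamma)\tau .
\]
In the variable $u=me^\tau$, the measure $dr$ is $\mu-\mu_0$, where $\mu_0(du)=(1-\gamma)du/u$. Let $\phi$ be smooth, supported in a subinterval of $[-2T,2T]$ of length $3$, with $\|\phi^{(i)}\|_1\le C\varepsilon^{1-i}$ for $1\le i\le\lceil\beta\rceil$. We claim that
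\begin{equation}\label{eq:test}
\Big|\int\phi\,dr\Big|\le C\delta\varepsilon^{1-\beta}=C\varepsilon^2.
\end{equation}
Rescale $u$ so that this subinterval corresponds to $[1,e^3]$. Let $v(u)$ be $u^{1-\alpha}$ times the transformed $\phi$; it obeys the same derivative bounds. Let $\chi$ be its Weyl derivative of order $\beta$ (Samko, Kilbas and Marichev, 1993, Section 5). Then $\chi$ vanishes beyond $e^3$ and
\[
v(u)=\frac1{\Gamma(\beta)}\int_u^\infty(x-u)^{\beta-1}\chi(x)\,dx .
\]
Apply \eqref{eq:frac} to $\mu$, and also to $\mu_0$, for which $g$ equals $1-\gamma$. This gives
\[
\int\phi\,dr=\frac{\operatorname{Beta}(\alpha-1,\beta)}{\Gamma(\beta)}\int_0^{e^3}\chi(x)\,x^{\alpha+\beta-2}\{g(x)-1+\gamma\}\,dx.
\]
We have $\|\chi\|_1\le C\varepsilon^{1-\beta}$. This is immediate for integer $\beta$. For $k<\beta<k+1$, Marchaud's formula gives
\[
\|\chi\|_1\le C\int_0^\infty\frac{\|v^{(k)}(\cdot+y)-v^{(k)}\|_1}{y^{\beta-k+1}}dy\le C\int_0^\infty\frac{\min(\varepsilon^{1-k},y\varepsilon^{-k})}{y^{\beta-k+1}}dy\le C\varepsilon^{1-\beta}.
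\]
By \eqref{eq:g}, the range $x\ge\delta$ contributes $O(\delta\varepsilon^{1-\beta})$. For $x<\delta$ we have $|\chi(x)|\le C\int|v(u)|(u-x)^{-\beta-1}du\le C$, and \eqref{eq:frac} is bounded by monotonicity. This range contributes $O(\delta)$, which proves \eqref{eq:test}.

Apply \eqref{eq:test} to smooth upper and lower approximations, at scale $\varepsilon$, of the indicator of an interval. Since $\mu\ge0$ and $r(0)=0$, on $[-2T+2,2T-2]$ we get
\begin{equation}\label{eq:r}
|r(\tau)-r(\tau')|\le C\varepsilon\quad(|\tau-\tau'|\le1),\qquad |r(\tau)|\le C\varepsilon(1+|\tau|).
\end{equation}
Let $\phi_\varepsilon(\tau)=\varepsilon^{-1}\phi_1(\tau/\varepsilon)$, where $\phi_1$ is a fixed smooth symmetric probability density supported in $[-1,1]$. Applying \eqref{eq:test} to translates of $\varepsilon\phi_\varepsilon$ gives, on the same range,
\begin{equation}\label{eq:rp}
|(\phi_\varepsilon*r)'|\le C\varepsilon.
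\end{equation}

\emph{Step 3: recovering the quantiles.} Put $y(u)=u^{-1}\int_0^uX_{\lceil v\rceil}dv$. Then $y(j)=Y_j$, and $-y'(u)=E_{\lfloor u\rfloor}/u^2$ for noninteger $u>1$. Let $u=me^\tau$ with $|\tau|\le T+1$. Since $E_{k_j}\le A_j$, \eqref{eq:r} gives $E_{\lceil u\rceil+2}\le CA_{\lceil u\rceil}$. Comparing $\int_{cu}^u(-y')$ with \eqref{eq:A}, we find
\[
y(cu)-y(u)=(1/c-1)\frac{A_{\lceil u\rceil}}u\{1+O(1/u)\}.
\]
Scale the data so that $(1/c-1)A_m/m=1$. Put $z(\tau)=y(me^\tau)$ and $\sigma=\log(1/c)$. Then
\[
z(\tau-\sigma)-z(\tau)=e^{-\gamma\tau+r(\tau)}\{1+O(\delta)\},\qquad 0\le-z'(\tau)\le Ce^{-\gamma\tau}.
\]
For $|\tau-\tau_0|\le\varepsilon$, \eqref{eq:r} shows that the difference on the left equals
\[
e^{-\gamma\tau_0+r(\tau_0)}\{1-\gamma(\tau-\tau_0)+r(\tau)-r(\tau_0)+O(\varepsilon^2)\}.
\]
Convolve with $\phi_\varepsilon'$, whose $L^1$ norm is $O(1/\varepsilon)$, and use \eqref{eq:r} and \eqref{eq:rp}. For $D=-(\phi_\varepsilon*z)'$ and $|\tau|\le T$ we obtain
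\[
D(\tau-\sigma)-D(\tau)=e^{-\gamma\tau}\{\gamma+O(\varepsilon(1+|\tau|))\},\qquad 0\le D(\tau)\le Ce^{-\gamma\tau}.
\]
Sum this identity in steps of $\sigma$, in the direction in which $e^{-\gamma\tau}$ decreases, until $|\tau|$ is within $2\sigma$ of $T$. The errors sum to $O(\varepsilon)$, and the boundary term is $O(e^{-|\gamma|T})=O(\delta)$. With $B=1/h_\gamma(c)$,
\[
D(\tau)=Be^{-\gamma\tau}+O(\varepsilon),\qquad|\tau|\le2.
\]
The function $-e^\tau z'(\tau)$ is nondecreasing, so
\[
e^{-2\varepsilon}D(\tau-\varepsilon)\le-z'(\tau)\le e^{2\varepsilon}D(\tau+\varepsilon).
\]
Hence $-z'(\tau)=Be^{-\gamma\tau}+O(\varepsilon)$ for $|\tau|\le1$. With left derivatives, $X_{\lceil me^\tau\rceil}=z(\tau)+z'(\tau)$. Therefore
\[
X_{\lceil tm\rceil}-X_m=B(1-\gamma)h_\gamma(t)+O(\varepsilon),\qquad 1/2\le t\le2.
\]
The factor $B(1-\gamma)$ is bounded away from zero on $\cC$, which proves (i).
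\end{proof}

\begin{proof}[Proof of part (ii)]
Take $W$ from \eqref{eq:W}, with $\omega$ large and $\eta=\eta_0\omega^{-2}$. For a small fixed $\eta_0$, the function $Q=(tW)'$ satisfies $-Q'(t)\asymp t^{-\gamma-1}$, uniformly in $\omega$. Define decreasing data by
\[
X_j=m\int_{(j-1)/m}^{j/m}Q(t)\,dt,\qquad\text{so that}\quad Y_j=W(j/m).
\]
They satisfy \eqref{eq:P}. Fix $\omega$ and $N$ and let $m\to\infty$. By Lemma \ref{l:limit}, $\hg_{n,k}$ differs from \eqref{eq:osc}, with $y=k/m$, by $o(1)$ uniformly in $k\in[m/N,Nm]$. By \eqref{eq:betahat} and Stirling's formula, $\eta|\hl(\omega)|\le C_1\omega^{-\beta-1}$. Choose $\omega$ so that this bound equals $\delta/2$. Then \eqref{eq:flat} holds for large $m$, and $1/\omega\asymp\delta^{1/(\beta+1)}$.

It remains to bound $\mathcal{R}_m(\gamma)$ from below. We have $Q(e^\tau)=e^{-\gamma\tau}R(\tau)$, where $R=(1-\gamma)P+P'$ and
\[
c^{-\gamma}P(\tau+\log c)-P(\tau)=e^{\eta\cos\omega\tau}.
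\]
The coefficient of $e^{i\omega\tau}$ on the right is at least $\eta/2$. The corresponding coefficient of $R$ thus has modulus at least $\omega\eta/\{2(1+c^{-\gamma})\}$, which is of order $1/\omega$. The second difference of $Q(e^\tau)$ with step $\pi/\omega$ is
\[
e^{-\gamma\tau}\{2\cosh(\gamma\pi/\omega)R(\tau+\pi/\omega)-2R(\tau)\}.
\]
It therefore has modulus at least $1/(C\omega)$ at some $\tau\in[0,2\pi/\omega]$. The same difference of $h_\gamma(e^\tau)$ is $O(\omega^{-2})$.

Suppose that $(Q(t)-Q(1))/a$ is within $d$ of $h_\gamma(t)$ on $[1/2,2]$. Either $d$ exceeds a fixed positive constant, or $a\asymp1$, because $Q(1/2)-Q(2)\asymp1$. In the second case, taking second differences gives $4d\ge1/(C\omega)-C/\omega^2$. So $d\ge1/(C\omega)$ in both cases, once $\delta_0$ is small. Since $X_{\lceil tm\rceil}\to Q(t)$ uniformly on $[1/2,2]$, the same argument gives $\mathcal{R}_m(\gamma)\ge1/(C\omega)$ for large $m$.
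\end{proof}

\end{document}
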